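\documentclass[11pt]{article}
\usepackage{times,amsmath,amsfonts,latexsym,fullpage}

\def\eps{\varepsilon}
\newcommand{\Sc}{{\cal S}}
\newcommand{\Snet}{{\cal S}^{net}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\bf A Short Proof of the Concatenation Theorem\\
for Effective Service Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An effective service curve is a lower bound on service that may fail, at
each given time, with a small probability. Burchard, Liebeherr, and Patek
proved that nondecreasing effective service curves of $H$ nodes in series
can be convolved into an end-to-end guarantee, at the cost of an extra
latency. The violation probability grows with time, unless the per-node
guarantees refer to a bounded time scale. This paper proves both forms of
the theorem with one short argument that does not discretize time. The total
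time during which the nodes violate their guarantees acts at worst as a
latency, and Markov's inequality bounds this time. With the same hypotheses
and the same network service curve, the violation probability improves by a
factor of order $H$.
\end{abstract}

\section{Introduction}

In the deterministic network calculus \cite{Cruz,Chang,LBT}, a path through
a network can be analyzed as if it were a single node, whose service curve
is the min-plus convolution of the service curves along the path. The proof
substitutes the guarantee of each node into that of its successor. When
guarantees hold only with high probability, the substitution breaks down. A
node's guarantee is known to be likely at every fixed time, but its
successor needs it at a random time.

Burchard, Liebeherr, and Patek \cite{BLP,BLP06} overcame this obstacle with
their concatenation theorem for {\em effective service curves}. The proof in
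\cite{BLP} places a grid on the time axis, takes a union bound over the grid
at each node, and interpolates to obtain a guarantee for sample paths. Li,
Burchard, and Liebeherr \cite{LBL} work with bounded time scales in discrete
time. Ciucu, Burchard, and Liebeherr \cite{CBL} replace the time scale by a
tail bound on the service deficit, and combine discretization and a union
bound with a reduction of the service rate. Jiang \cite{Jiang} obtains a
direct concatenation formula by making the sample path guarantee part of the
definition. These later results change the model or the hypotheses. For the
original theorem, the grid argument is the simplest earlier proof that we
know.

This paper gives a proof without a grid. Call a time at which a node misses
its guarantee an {\em outage}. If the outages of a node have total duration
$Z$, then every interval longer than $Z$ contains a time at which the
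guarantee is met. The outages therefore cost no more than a latency, and
latencies add along a path. The mean of their sum can be read off from the
definition of an effective service curve. A single application of Markov's
inequality then gives both forms of the concatenation theorem
\cite[Theorems 4 and 5]{BLP}, with smaller violation probabilities.

Several ingredients come from earlier work. Successive substitution is the
standard deterministic argument \cite{Chang,LBT}, and the use of
monotonicity to carry a guarantee to nearby times is from \cite{BLP}.
Studying the extremes of a process through the time it spends in a rare set
is a classical method, developed in particular by Berman \cite{Berman}.
Angrishi, Vettukadu, and Killat \cite{AVK} apply Markov's inequality to a
sum of per-node backlog terms, in a discrete-time model where service
processes are given on every sample path. We have not found outage durations
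used to concatenate service curves.

Section~\ref{sec-prelim} fixes the model and states the results of
\cite{BLP} that are to be proved. Section~\ref{sec-stat} contains the proof.
Section~\ref{sec-adaptive} deduces the concatenation formulas for adaptive
service curves, and Section~\ref{sec-concl} concludes. An appendix, which
the proofs do not need, examines how tight the bounds are. The only results
used without proof are Fubini's theorem and Markov's inequality.

\section{Network Calculus Preliminaries}
\label{sec-prelim}

We adopt the continuous-time fluid model of \cite{BLP}.

\subsection{Operators}

Arrival functions, departure functions, and service curves are nonnegative
and nondecreasing, and vanish on $(-\infty,0]$. The {\em convolution} of two
such functions is
\[
f*g(x)=\inf_{0\le y\le x}\{f(x-y)+g(y)\}\ ,\qquad x\ge0\ .
\]
For $T\ge0$ and any real $x$, the {\em convolution with range $T$} is
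\[
f*^Tg(x)=\inf_{0\le y\le T}\{f(x-y)+g(y)\}\ .
\]
It is nondecreasing in $x$ and vanishes for $x\le0$. For $x\ge 0$, a term
with $y>x$ is at least as large as the term with $y=x$, so
\begin{equation}
\label{eq-range}
f*^Tg(x)\ \ge\ f*g(x)\ ,\qquad\mbox{with equality if } x\le T\ .
\end{equation}
The {\em impulse function} $\delta_b$ equals $0$ on $(-\infty,b]$ and
$\infty$ on $(b,\infty)$. Convolution with $\delta_b$ delays a function
by~$b$.

\subsection{Arrivals, Departures, and Effective Service Curves}

A flow traverses nodes $1,\dots,H$. Its cumulative arrivals and departures
at node $h$ are random processes $A^h\ge D^h$ with left-continuous sample
paths, and $A^{h+1}=D^h$. The input of the network is $A=A^1$ and its output
is $D=D^H$. We do not assume independence, stationarity, or an arrival
envelope.

A non-random function $\Sc^h$ is an {\em effective service curve} of node
$h$, with violation probability $\eps$, if
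\begin{equation}
\label{eq-eff}
\Pr\bigl\{D^h(x)\ge A^h*\Sc^h(x)\bigr\}\ \ge\ 1-\eps
\end{equation}
for each $x>0$. We say that it has {\em time scale $T$} if, for each $x>0$,
it satisfies the stronger condition
\begin{equation}
\label{eq-effT}
\Pr\bigl\{D^h(x)\ge A^h*^T\Sc^h(x)\bigr\}\ \ge\ 1-\eps\ .
\end{equation}
Given a parameter $a>0$, the network service curve is
\begin{equation}
\label{eq-net}
\Snet=\Sc^1*\dots*\Sc^H*\delta_{(H-1)a}\ .
\end{equation}
The concatenation theorem has two forms. Theorem~4 of \cite{BLP} states
that, if all nodes have effective service curves, then for every $t\ge0$,
\begin{equation}
\label{eq-old4}
\Pr\bigl\{D(t)<A*\Snet(t)\bigr\}\ \le\
\eps\Bigl(1+(H-1)\frac ta\Bigr)\ .
\end{equation}
Theorem~5 of \cite{BLP} states that, if these curves have time scale $T$,
then for every $t\ge0$,
\begin{equation}
\label{eq-old5}
\Pr\bigl\{D(t)<A*^{H(T+a)}\Snet(t)\bigr\}\ \le\
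H\eps\Bigl(1+(H-1)\frac{T+a}{2a}\Bigr)\ .
\end{equation}
For $H=1$ both statements are immediate from their hypotheses. We assume
from now on that $H\ge2$.

\section{Statistical Network Service Curves}
\label{sec-stat}

The following theorem contains both forms.

\begin{theorem} {\bf Concatenation of Effective Service Curves.}
\label{thm-main}
Let $t,T\ge0$ and $a>0$, and set $L=(H-1)(T+a)$. Suppose that the
nondecreasing functions $\Sc^1,\dots,\Sc^H$ satisfy Eqn.~(\ref{eq-effT}) for
each $x\in(0,t]$. Then
\begin{equation}
\label{eq-main}
\Pr\bigl\{D(t)<A*^{H(T+a)}\Snet(t)\bigr\}\ \le\
\eps\Bigl(1+\frac{\min\{t,L\}}{a}\Bigr)\ .
\end{equation}
\end{theorem}

To recover Eqn.~(\ref{eq-old4}), take $T=t$. By Eqn.~(\ref{eq-range}), the
hypothesis then reduces to Eqn.~(\ref{eq-eff}), and the conclusion implies
\begin{equation}
\label{eq-new4}
\Pr\bigl\{D(t)<A*\Snet(t)\bigr\}\ \le\ \eps\Bigl(1+\frac ta\Bigr)\ .
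\end{equation}
To recover Eqn.~(\ref{eq-old5}), bound the right hand side of
Eqn.~(\ref{eq-main}) by
\begin{equation}
\label{eq-new5}
\eps\Bigl(1+(H-1)\frac{T+a}{a}\Bigr)\ ,
\end{equation}
and use that $H/2\ge1$. Thus the factor $H-1$ disappears from the first
bound, and the second becomes linear instead of quadratic in $H$.

\medskip
\noindent{\bf Proof.} \
Say that node $h$ is {\em in outage} at time $x$ if
$D^h(x)<A^h*^T\Sc^h(x)$. Let $Z_h$ be the Lebesgue measure of the set of its
outage times in $[t-L,t]$.

\medskip\noindent{\em Step 1: The total outage is small.} \
An outage at a given time $x\le t$ has probability at most $\eps$, and is
impossible for $x\le0$. By Fubini's theorem,\footnote{The outage set is
jointly measurable in time and sample point. Indeed, left-continuous
processes are jointly measurable, and the infimum in $A^h*^T\Sc^h$ can be
restricted to a fixed countable subset of $[0,T]$, consisting of the
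rationals, the jump points of $\Sc^h$, and $T$. (Approach any other $y$ by
rationals from above.)} $E[Z_h]\le\eps\min\{t,L\}$. Markov's inequality for
the sum of the $Z_h$ shows that, except with probability at most
$\eps\min\{t,L\}/a+\eps$,
\begin{equation}
\label{eq-good}
Z_1+\dots+Z_{H-1}<(H-1)a\ ,\quad
\mbox{and node $H$ is not in outage at time $t$.}
\end{equation}

\noindent{\em Step 2: Outage acts as latency.} \
Fix a sample path that satisfies Eqn.~(\ref{eq-good}). Choose numbers
$z_h>Z_h$ for $h<H$ with sum $(H-1)a$, and set $z_H=0$. For $h<H$, an
interval $[x-z_h,x]\subseteq[t-L,t]$ is longer than $Z_h$, so it contains a
time $u$ at which node $h$ is not in outage. By monotonicity,
\begin{equation}
\label{eq-latency}
D^h(x)\ \ge\ D^h(u)\ \ge\ A^h*^T\Sc^h(u)\ \ge\ A^h*^T\Sc^h(x-z_h)\ .
\end{equation}
Successive substitution now gives, for $h=H,\dots,1$,
\begin{equation}
\label{eq-chain}
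D(t)\ \ge\ \inf_{y_h,\dots,y_H\in[0,T]}
\Bigl\{A^h\Bigl(t-\sum_{j\ge h}(y_j+z_j)\Bigr)
+\sum_{j\ge h}\Sc^j(y_j)\Bigr\}\ .
\end{equation}
For $h=H$, this says that node $H$ is not in outage at time $t$. To pass
from $h+1$ to $h$, apply Eqn.~(\ref{eq-latency}) to $A^{h+1}=D^h$ at
$x=t-\sum_{j>h}(y_j+z_j)$. This is permitted, since $x\le t$ and
$x-z_h\ge t-(H-1)T-(H-1)a=t-L$.

Finally, take $h=1$ and write $y=\sum_j(y_j+z_j)=\sum_jy_j+(H-1)a$. Then
$y\le H(T+a)$, and $\sum_j\Sc^j(y_j)\ge\Snet(y)$ by Eqn.~(\ref{eq-net}).
Hence $D(t)\ge A*^{H(T+a)}\Snet(t)$.
\hfill$\Box$

\bigskip
The substitution in Eqn.~(\ref{eq-chain}) is already needed in the
deterministic calculus. The passage to the statistical setting adds only one
expectation and Eqn.~(\ref{eq-latency}). Compared with the proofs in
\cite{BLP}, there are no grid points to count, no interval lengths to round,
and no probability estimates for the sample paths of individual nodes.
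Moreover, one window $[t-L,t]$ serves for all nodes. To reach
Eqn.~(\ref{eq-old5}), the grid argument gives each node its own window and
sums the resulting series, since a common window would cost about
$\eps(H-1)^2(T+a)/a$, which is too much for large $H$.

The better bounds have the same origin. A grid assigns the latency $a$ to
each node in advance, and the estimate is lost as soon as one node needs
more. Step~2 divides the latency $(H-1)a$ among the nodes after the sample
path is known, so only the total matters.

\section{Concatenation of Adaptive Service Guarantees}
\label{sec-adaptive}

Two further concatenation results, Theorems~6 and~7 of \cite{BLP}, concern
service over intervals. A system with arrivals $A$ and departures $D$ meets
the {\em adaptive guarantee} $g$ on $[t_0,t]$, where $0\le t_0\le t$, if
\[
D(t)\ \ge\ \min\Bigl\{D(t_0)+g(t-t_0),\
\inf_{0\le y\le t-t_0}\{A(t-y)+g(y)\}\Bigr\}\ .
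\]
The function $g$ is an {\em effective $\ell$-adaptive service curve} if, for
each interval of length at most $\ell$, the guarantee is met with
probability at least $1-\eps$. It is {\em strong} if, for each interval of
length $\ell$, the guarantee is met on all subintervals simultaneously with
probability at least $1-\eps$.

\begin{corollary} {\bf Concatenation of Adaptive Service Curves.}
Let the nondecreasing functions $\Sc^h$ be effective $\ell$-adaptive service
curves of nodes $h=1,\dots,H$, with violation probability $\eps$.
\begin{enumerate}
\item For every $a>0$, $\Snet$ is an effective $\ell$-adaptive service curve
of the network, with violation probability at most $\eps(1+\ell/a)$.
\item If all $\Sc^h$ are strong, then $\Sc^1*\dots*\Sc^H$ is a strong
effective $\ell$-adaptive service curve of the network, with violation
probability at most $H\eps$.
\end{enumerate}
\end{corollary}

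The first part sharpens the bound $\eps(1+(H-1)\lceil\ell/a\rceil)$ of
\cite[Theorem 6]{BLP}. The second part is \cite[Theorem 7]{BLP}. It never
required a grid, and we include its union bound for completeness. Both parts
use the time shift of \cite{BLP}, modified so that the same amount of
traffic is subtracted at every node.

\medskip
\noindent{\bf Proof.} \
Fix $t_0<t\le t_0+\ell$ (the case $t=t_0$ is trivial), and let $c=D(t_0)$.
If $f$ is any of the processes $A^h$ or $D^h$, then $f(t_0)\ge c$. Set
$\tilde f(x)=f(t_0+x)-c$ for $x>0$, and $\tilde f(x)=0$ for $x\le 0$. The
shifted processes again describe $H$ nodes in series, and for $x>0$,
\[
c+\tilde A^h*g(x)=\min\Bigl\{c+g(x),\
\inf_{0\le y\le x}\{A^h(t_0+x-y)+g(y)\}\Bigr\}\ .
\]
Here $c+g(x)$ comes from the term $y=x$ of the convolution. The term $y=x$
of the infimum on the right is redundant, because $A^h(t_0)\ge c$. Since
$D^h(t_0)\ge c=D(t_0)$, the identity has two consequences:
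\begin{itemize}
\item[(i)] If node $h$ meets the adaptive guarantee $g$ on $[t_0,t_0+x]$,
then $\tilde D^h(x)\ge\tilde A^h*g(x)$.
\item[(ii)] If $\tilde D(x)\ge\tilde A*g(x)$, then the network meets the
adaptive guarantee $g$ on $[t_0,t_0+x]$.
\end{itemize}
By (i), the shifted nodes satisfy Eqn.~(\ref{eq-eff}) for $0<x\le t-t_0$.
The first claim follows from Eqn.~(\ref{eq-new4}) at time $t-t_0$, together
with (ii).

For the second claim, let $I$ be an interval of length $\ell$. With
probability at least $1-H\eps$, all nodes meet their guarantees on all
subintervals of $I$. On this event, for every $[t_0,t]\subseteq I$, (i)
gives $\tilde D^h\ge\tilde A^h*\Sc^h$ throughout $[0,t-t_0]$. Successive
substitution yields $\tilde D\ge\tilde A*\Sc^1*\dots*\Sc^H$ there, and (ii)
completes the proof.
\hfill$\Box$

\section{Conclusions}
\label{sec-concl}

An effective service curve bounds the mean time that a node spends in
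outage, and time spent in outage acts at worst as a latency. These two facts
reduce the concatenation theorem of Burchard, Liebeherr, and Patek to the
deterministic substitution argument and Markov's inequality. One proof
covers the cases with and without a bounded time scale, under the original
hypotheses, and improves both violation probabilities.

\appendix
\bigskip
\begin{center}
{\Large\bf APPENDIX}
\end{center}

\section{Tightness of the Bounds}

We show that the method loses little. Write $b=(H-1)a$ and
$L_k=\min\{t,kT+b\}$ for $k=1,\dots,H-1$.

\begin{theorem} {\bf Upper and Lower Bounds.}
\begin{enumerate}
\item Under the hypotheses of Theorem~\ref{thm-main}, the right hand side of
Eqn.~(\ref{eq-main}) can be replaced by
\[
\eps\Bigl(1+\sum_{k=1}^{H-1}\frac{L_k}{b}\Bigr)\ \le\
H\eps\Bigl(1+\frac{T}{2a}\Bigr)\ .
\]
\item Given $H\ge2$, $T\ge0$, $a>0$, $\eps\in[0,1]$, and $t>b$, there is a
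network with $A(x)=\Sc^h(x)=\max\{x,0\}$ that satisfies Eqn.~(\ref{eq-effT})
at all nodes and all times, and for which
\[
\Pr\bigl\{D(t)<A*\Snet(t)\bigr\}\ \ge\ \min\{1,N\eps\}\ ,\qquad
N=1+\sum_{k=1}^{H-1}\Bigl(\Bigl\lceil\frac{L_k}{b}\Bigr\rceil-1\Bigr)\ .
\]
\end{enumerate}
\end{theorem}

The two sums differ only in that each term $L_k/b$ is replaced by the
largest integer strictly below it. The choice $T=t$ shows that, for fixed
$H$, $a$, and $\eps>0$, and each sufficiently large $t$, some network with
effective service curves violates $\Snet$ at time $t$ with probability one.
For this network service curve, Eqn.~(\ref{eq-eff}) alone therefore gives no
nontrivial bound that is independent of time.

\medskip
\noindent{\bf Proof.} \
{\em 1. Upper bound.} \
The proof of Theorem~\ref{thm-main} uses Eqn.~(\ref{eq-latency}) for node
$h$ only on subintervals of $[t-(H-h)T-b,\,t]$. If $Z_h$ measures the
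outages in this smaller window, then $E[Z_h]\le\eps L_{H-h}$, and the rest
of the argument is unchanged. The last inequality follows from
$L_k\le kT+b$.

\medskip\noindent
{\em 2. Lower bound.} \
Here $A*\Snet(t)=t-b$. Let $n_0=1$, and $n_k=\lceil L_k/b\rceil-1$ for
$k\ge1$, so that $N=\sum_{k=0}^{H-1}n_k$. Since $b<t$, and $n_kb<L_k$ for
$k\ge1$, we can choose $b'>b$ such that
\[
n_kb'\le t\quad\mbox{and}\quad(n_k-1)b'\le kT\ ,\qquad k=0,\dots,H-1\ .
\]
Call node $j$ {\em regular} if $D^j=A^j*^T\Sc^j$. This output is at most
$A^j$. It is left-continuous, because it is nondecreasing and an infimum
over a compact range preserves lower semicontinuity. A regular node is never
in outage, and it passes the input $\max\{x,0\}$ unchanged.

For each node $h$ and each integer $i$ with $0\le i<n_{H-h}$, define a
scenario as follows. Put $u=t-ib'$, so that $u\ge b'$. All nodes other than
$h$ are regular. Node $h$ pauses during $(u-b',u]$, that is, $D^h(x)=u-b'$
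on this interval, and $D^h(x)=\max\{x,0\}$ elsewhere. Each of the $H-h$
later nodes satisfies $D^j(x)\le D^{j-1}(x-y)+y$ for all $y\in[0,T]$. Since
$t-u\le(H-h)T$, it follows that
\[
D(t)\ \le\ D^h(u)+(t-u)\ =\ t-b'\ <\ A*\Snet(t)\ .
\]
Give each of the $N$ scenarios probability $\min\{\eps,1/N\}$, and let all
nodes be regular with the remaining probability. The pauses of a given node
in different scenarios are disjoint. At any given time, the node is
therefore in outage in at most one scenario, which proves
Eqn.~(\ref{eq-effT}).
\hfill$\Box$

\end{document}
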